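# Smoothing of Continuous $\mathbf P_0$-functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ravindran and Gowda extended the regularization theory of $\mathbf P_0$ complementarity problems from continuously differentiable functions to continuous ones. Since convolution can destroy the $\mathbf P_0$-property, it is not evident that a continuous $\mathbf P_0$-function has any smooth $\mathbf P_0$-function near it. We prove that every continuous $\mathbf P_0$-function on $R^n$ is a uniform limit of $C^\infty$ maps whose Jacobians are $\mathbf P$-matrices. These Jacobians can even be made triangular, after a permutation that depends on the point. We deduce that the continuous $\mathbf P_0$-functions are exactly the locally uniform limits of polynomial maps satisfying the Gale–Nikaido condition on all of $R^n$, that their principal minors exist as nonnegative measures, and that their box variational inequality problems have $C^\infty$ regularization trajectories. For globally Lipschitz uniform $\mathbf P$-functions, a second construction preserves the uniform $\mathbf P$-property, obeys derivative bounds of the same order as a convolution, and recovers the Jacobian wherever it exists.

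## 1 Introduction

Let $f:R^n\to R^n$ be continuous and let $K$ be a product of nonempty closed intervals. The box variational inequality problem BVI$(f,K)$ asks for a point of

$$\mathrm{SOL}(f,K):=\{x\in K:\ \langle f(x),y-x\rangle\ge 0\ \text{ for all } y\in K\}.$$

The choice $K=R^n_+$ gives the nonlinear complementarity problem. Following Moré and Rheinboldt [12], we call $f$ a $\mathbf P_0$-function if

$$\max_{i:\,x_i\ne y_i}(x_i-y_i)[f_i(x)-f_i(y)]\ge 0\qquad (x\neq y),\tag{1}$$

and a $\mathbf P$-function if the inequality is strict. We call it a uniform $\mathbf P$-function with modulus $m>0$ if the maximum is at least $m\|x-y\|^2$. A matrix is a $\mathbf P_0$ ($\mathbf P$)-matrix if its principal minors are nonnegative (positive). The Gale–Nikaido condition [8] on a differentiable map is that its Jacobian be a $\mathbf P$-matrix everywhere.

The theory of $\mathbf P_0$ problems has been developed at several levels of regularity. Facchinei [5] and Facchinei and Kanzow [6] treat continuously differentiable functions, as do the Newton methods of [14] and [18]. Ravindran and Gowda [16] and Gowda and Tawhid [9] use degree theory to treat continuous functions. Sznajder and Gowda [19] obtain sharper conclusions for polynomial ones. The integral smoothings of [3], [7] and [16] act on the projection onto $K$, and do not in general remove the singularities of $f$ itself.

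This leads to a basic question: *can a continuous $\mathbf P_0$-function be approximated by smooth $\mathbf P_0$-functions?* A monotone function can be smoothed by convolution, because monotonicity is a convex condition. Condition (1) is not convex, and convolution fails even for a piecewise linear uniform $\mathbf P$-function in the plane (Remark 1).

We answer the question in every dimension. For a continuous $\mathbf P_0$-function $f$ we prove the following.

(a) There are maps $f^\varepsilon$, jointly $C^\infty$ in $x$ and $\varepsilon>0$, with $\|f^\varepsilon(x)-f(x)\|\le\varepsilon$ on all of $R^n$. At each point the Jacobian of $f^\varepsilon$ has a positive diagonal and is triangular after a permutation of the indices (Theorem 1).

(b) The function $f$ is a locally uniform limit of polynomial maps satisfying the Gale–Nikaido condition on $R^n$. This property characterizes the continuous $\mathbf P_0$-functions (Theorem 2).

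(c) BVI$(f,K)$ has a $C^\infty$ regularization trajectory, which approaches $\mathrm{SOL}(f,K)$ when that set is nonempty and bounded. The principal minors of $f$ exist as nonnegative measures (Corollaries 1 and 2).

(d) If $f$ is a globally Lipschitz uniform $\mathbf P$-function, it has smooth approximations with a common Lipschitz constant and a common modulus, whose Jacobians converge to that of $f$ wherever it exists (Theorem 3).

The triangular structure in (a) has content even for linear maps. If $C$ is a cyclic permutation matrix of order three, then $I+3C$ is an irreducible $\mathbf P$-matrix with two eigenvalues in the left half-plane. Nevertheless $x\mapsto(I+3C)x$ is a uniform limit of maps whose Jacobians have only positive eigenvalues.

We know of no earlier smoothing theorem for general $\mathbf P_0$-functions. The nearest results concern either convolution, as in [2], or the preservation of injectivity or of the sign of one determinant. Radchenko [15] studies approximation by smooth planar maps with nonnegative Jacobian determinant. Iwaniec, Kovalev and Onninen [11] approximate planar Sobolev homeomorphisms by diffeomorphisms, and three-dimensional results are announced in [13]. In dimension four, homeomorphisms cannot always be approximated by diffeomorphisms [4]. Here all principal minors must be controlled at once.

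Our construction modifies the equation $u=f(x-\lambda u)$ that defines the Yosida approximation. We insert one staircase function into this equation and apply a second staircase to its solution. Where the first is flat, a column of the Jacobian loses its off-diagonal entries, much as it does for Robinson's normal map [17]. Where the second is flat, a row vanishes. The flat parts of the two staircases overlap and cover the line, so this pattern of zeros survives convolution. The general idea of changing derivatives drastically by small oscillations is familiar from Gromov's convex integration [10], although we use no result of that theory.

## 2 Preliminary results

### 2.1 Split matrices and $\mathbf P_0$-properties

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $B(x,r)$ for the corresponding closed ball, and $|\cdot|$ for the Euclidean norm. The coordinate vectors are $e_j$, and $\partial_j=\partial/\partial x_j$. The Jacobian of $g$ with respect to $x$ is $Jg$. Scalar functions act on vectors componentwise, and "smooth" means $C^\infty$.

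We use three known facts.

**(F1)** If $g$ is a continuous $\mathbf P_0$-function and $\delta>0$, then $g+\delta I$ is a homeomorphism of $R^n$. See the proof of Theorem 2(a) in [16], with $K=R^n$.

**(F2)** Suppose that $\Psi(u,a)$ is continuous in $u\in R^n$ and a parameter $a$ from a metric space. If each $\Psi(\cdot,a):R^n\to R^n$ is one-to-one and has a zero $u(a)$, then $u(a)$ is continuous. This is a special case of Theorem 1 in [16].

**(F3)** A $C^1$ map on $R^n$ is a $\mathbf P_0$-function if and only if its Jacobian is everywhere a $\mathbf P_0$-matrix. It is a $\mathbf P$-function if its Jacobian is everywhere a $\mathbf P$-matrix [8], [12].

Two further facts follow directly from (1). Pointwise limits of $\mathbf P_0$-functions are $\mathbf P_0$-functions. Also, if $f$ satisfies (1) on a box $K$ and $\Pi_K$ is the projection onto $K$, then $f\circ\Pi_K$ satisfies (1) on $R^n$. Thus working on all of $R^n$ covers functions given only on a closed box.

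**Definition 1** *A square matrix is* split *if its diagonal is nonnegative and, for each $j$, either row $j$ or column $j$ has no nonzero off-diagonal entry. It is* strictly split *if in addition its diagonal is positive.*

List first the indices whose rows have no nonzero off-diagonal entry. A split matrix then takes the form

$$\begin{pmatrix}D_1&0\\ N&D_2\end{pmatrix},\qquad D_1,D_2\ \text{nonnegative diagonal}.\tag{2}$$

Split matrices are therefore $\mathbf P_0$-matrices. They form a closed set, which is preserved by adding, or multiplying on either side by, a nonnegative diagonal matrix.

Recall that $M$ is *diagonally stable* if $DM+M^TD$ is positive definite for some positive diagonal $D$. Such matrices form an open subset of the $\mathbf P$-matrices. A strictly split matrix is diagonally stable: in (2), take $D=\mathrm{diag}(I,tI)$ with $t>0$ small.

**Remark 1** Convolution does not preserve the $\mathbf P_0$-property. On $R^2$, let

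$$f_1(x)=\max\{0,\min\{\sqrt3x_1,x_2\}\},\qquad f_2(x)=\min\{0,\max\{x_1,\sqrt3x_2\}\}.$$

Both components are nondecreasing in both variables. After interchanging the two points if necessary, a violation of (1) would therefore require $x_1>y_1$, $x_2<y_2$, $f_1(y)>f_1(x)\ge0$ and $f_2(y)<f_2(x)\le0$. This puts $y$ in both the open positive and the open negative quadrant. Hence $f$ is a $\mathbf P_0$-function.

For any rotationally symmetric mollifier $\varphi$, the matrix $J(f*\varphi)(0)$ is the angular average of $Jf$, namely

$$\frac1{12}\begin{pmatrix}\sqrt3&2\\2&\sqrt3\end{pmatrix}.$$

It has the eigenvalue $(\sqrt3-2)/12<-1/50$. Thus no such convolution of $f+I/50$ is a $\mathbf P_0$-function, although $f+I/50$ is a uniform $\mathbf P$-function by Lemma 1 of the Appendix.

### 2.2 A staircase equation

Fix a smooth nondecreasing $\alpha:R\to R$ with $\alpha(t+1)=\alpha(t)+1$ and $\alpha=0$ on $[-\frac13,\frac13]$. Put $\beta(t):=\alpha(t-\frac12)+\frac12$. Then

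$$|\alpha(t)-t|\le1,\qquad|\beta(t)-t|\le1.\tag{3}$$

Within distance $\frac13$ of an integer $c$ we have $\alpha=c$. Within distance $\frac13$ of a point $c\in Z+\frac12$ we have $\beta=c$.

For the rest of Section 2, let $X:=R^n\times(0,\infty)$, with points $\xi=(x,\varepsilon)$. Let $F:X\to R^n$ be continuous, and suppose that $F(\cdot,\varepsilon)$ is a $\mathbf P$-function for each $\varepsilon$.

**Proposition 1** *For $\xi=(x,\varepsilon)\in X$ and $0<\lambda\le1$, the equation*

$$\alpha(u)=F(x-\lambda u,\varepsilon)\tag{4}$$

*has a unique solution $u=U(\xi,\lambda)$. The function $U$ is continuous, and it is bounded on $T\times(0,1]$ for each compact $T\subset X$.*

**Proof.** For $0\le\lambda\le1$, the map $u\mapsto-F(x-\lambda u,\varepsilon)$ is a $\mathbf P_0$-function. By (F1) and (F2), the equation

$$u-F(x-\lambda u,\varepsilon)=r$$

has a unique solution $V(\xi,\lambda,r)$, which is continuous on $X\times[0,1]\times R^n$. Equation (4) is equivalent to

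$$u=V(\xi,\lambda,u-\alpha(u)).$$

By (3), the right side is a bounded continuous function of $u$, so Brouwer's theorem gives a solution. The asserted bound holds because $V$ is bounded on $T\times[0,1]\times[-1,1]^n$.

For $\lambda>0$, the map $u\mapsto-F(x-\lambda u,\varepsilon)$ is a $\mathbf P$-function. Since $\alpha$ is nondecreasing, $u\mapsto\alpha(u)-F(x-\lambda u,\varepsilon)$ is also a $\mathbf P$-function, and hence is one-to-one. This gives uniqueness, and (F2) gives continuity. □

### 2.3 A partition of unity

A constant $\lambda$ in (4) would suffice for approximation on a compact set. For uniform approximation, $\lambda$ and the radius of convolution must vary from point to point without disturbing the zeros of the Jacobian. The next result makes this possible. Put

$$S_j:=\{\xi\in X:\ F_j(\xi)\in Z\},\qquad j=1,\dots,n.$$

These sets are closed in $X$. Call a smooth function $\chi$ on $X$ *adapted* if, for each $j$, the derivative $\partial_j\chi$ vanishes on a neighborhood of $S_j$.

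**Proposition 2** *There is a locally finite partition of unity $\{\chi_k\}$ on $X$ consisting of nonnegative adapted functions with compact supports.*

**Proof.** We claim that for every $\xi^0=(x^0,\varepsilon^0)$ and every open neighborhood $O$ of $\xi^0$, there is an adapted $\chi\ge0$ with compact support in $O$ and $\chi(\xi^0)>0$. Let $A(\xi):=\{j:\xi\in S_j\}$. We argue by induction on the size of $A:=A(\xi^0)$.

Choose a closed cube $Q\subset O$ centered at $\xi^0$ that misses $S_j$ for $j\notin A$, and on which $|F_j-F_j(\xi^0)|<1$ for $j\in A$. Let

$$\pi(x,\varepsilon):=((x_j)_{j\notin A},\varepsilon),\qquad E:=\partial Q\cap\bigcap_{j\in A}S_j.$$

Suppose that $\xi\in E$ and $\pi(\xi)=\pi(\xi^0)$. Then $\varepsilon=\varepsilon^0$ and

$$(x_j-x_j^0)[F_j(\xi)-F_j(\xi^0)]=0\quad\text{for every }j.$$

The $\mathbf P$-property gives $\xi=\xi^0$, which is impossible on $\partial Q$. Thus $\pi(\xi^0)$ lies outside the compact set $\pi(E)$. Choose a smooth function $b$ with $0\le b\le1$ and $b(\pi(\xi^0))=1$, whose support misses $\pi(E)$.

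Every point $\xi$ of the compact set $E':=\partial Q\cap\pi^{-1}(\operatorname{supp}b)$ satisfies $A(\xi)\subsetneq A$. Apply the induction hypothesis at these points, with the neighborhood $X\setminus\{\xi^0\}$. A finite positive combination of the resulting functions is an adapted $\psi\ge0$ with $\psi(\xi^0)=0$ and $\psi\ge1$ on $E'$. If $E'$ is empty, take $\psi=0$. This covers the initial case $A=\emptyset$.

The function $w:=b\circ\pi-\psi$ equals $1$ at $\xi^0$ and is nonpositive on $\partial Q$. Let $\kappa$ be smooth, zero on $(-\infty,\frac12]$ and positive elsewhere. Define $\chi:=\kappa\circ w$ on $Q$ and $\chi:=0$ outside $Q$. Then $\chi$ is smooth and $\chi(\xi^0)>0$. For $j\notin A$, it vanishes near $S_j$. For $j\in A$, we have $\partial_j(b\circ\pi)=0$ everywhere and $\partial_j\psi=0$ near $S_j$. Hence $\chi$ is adapted, and the claim follows.

The claim and an exhaustion of $X$ by compact sets give a locally finite family of nonnegative, compactly supported, adapted functions with positive sum. The sum is adapted, and dividing by it gives the partition. □

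## 3 The Main Result

**Theorem 1** *Let $f:R^n\to R^n$ be a continuous $\mathbf P_0$-function. There is a smooth map $(x,\varepsilon)\mapsto f^\varepsilon(x)$ on $R^n\times(0,\infty)$ such that, for all $x$ and $\varepsilon$,*

*(a) $\|f^\varepsilon(x)-f(x)\|\le\varepsilon$;*

*(b) $Jf^\varepsilon(x)$ is strictly split.*

*In particular, each $f^\varepsilon$ satisfies the Gale–Nikaido condition and is a $\mathbf P$-function.*

**Proof.** The function

$$F(x,\varepsilon):=\frac6\varepsilon f(x)+\tanh x$$

is a $\mathbf P$-function in $x$, so Section 2 applies. Let $\{\chi_k\}$ be given by Proposition 2, and put

$$T_k:=\operatorname{supp}\chi_k,\qquad N_j:=X\setminus\bigcup_k\operatorname{supp}\partial_j\chi_k.$$

By local finiteness, $N_j$ is an open neighborhood of $S_j$.

*Step 1: choice of $\lambda$.* For each $k$, choose $a_k\in(0,1]$ such that, whenever $\xi=(x,\varepsilon)\in T_k$ and $0<\lambda\le a_k$, the point $\zeta:=(x-\lambda U(\xi,\lambda),\varepsilon)$ satisfies

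$$\|F(\zeta)-F(\xi)\|\le1,\qquad\text{and}\qquad\zeta\in S_j\ \Longrightarrow\ \xi\in N_j\quad(j=1,\dots,n).\tag{5}$$

This is possible because $\zeta-\xi\to0$ uniformly on $T_k$ as $\lambda\to0$, by Proposition 1, and because the compact set $T_k\setminus N_j$ misses the closed set $S_j$.

Each $T_k$ meets only finitely many $T_l$. Define

$$\lambda_k:=\min\{a_l:T_l\cap T_k\ne\emptyset\},\qquad\lambda(\xi):=\sum_k\lambda_k\chi_k(\xi).$$

Then $0<\lambda\le a_l$ on $T_l$, and $\partial_j\lambda=0$ on $N_j$. Put

$$u(\xi):=U(\xi,\lambda(\xi)),\qquad v(\xi):=\beta(u(\xi)).$$

These maps are continuous, and (5) holds at every $\xi$ with $\lambda=\lambda(\xi)$. Since $\alpha(u(\xi))=F(\zeta)$, (3) and (5) give

$$\|v-F\|\le3\quad\text{on }X.\tag{6}$$

*Step 2: a partial derivative of $v$.* Consider the open set

$$W_j:=\{\xi:\ \operatorname{dist}(u_j(\xi),Z)<\tfrac13\}.$$

Let $\xi=(x,\varepsilon)\in W_j$. Then $F_j(\zeta)=\alpha(u_j(\xi))$ is an integer, so $\xi\in N_j$ by (5). Hence $\lambda(x+te_j,\varepsilon)=\lambda(\xi)$ for small $|t|$.

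Now replace $x$ by $x+te_j$ and $u$ by $u+(t/\lambda(\xi))e_j$ in (4). The right side does not change, because $x-\lambda u$ does not. For small $|t|$ the left side does not change either, because $\alpha$ is constant near $u_j(\xi)$. By uniqueness,

$$u(x+te_j,\varepsilon)=u(\xi)+\frac t{\lambda(\xi)}e_j.$$

Thus $W_j\subset N_j$, and $v$ has the continuous partial derivative

$$\partial_jv=\frac{\beta'(u_j)}\lambda\,e_j\quad\text{on }W_j.\tag{7}$$

*Step 3: convolution.* Choose $\rho_k>0$ so small that, for every $\xi\in T_k$, the ball $B(\xi,2\rho_k)$ lies in $X$ and

$$\|u-u(\xi)\|<\tfrac1{12},\qquad\|v-v(\xi)\|\le1\qquad\text{on }B(\xi,2\rho_k).\tag{8}$$

Let $v^k$ be the convolution of $v$, in all $n+1$ variables, with a smooth probability density supported in $B(0,\rho_k)$. It is defined and smooth near $T_k$. The map

$$G:=\sum_k\chi_kv^k$$

is smooth on $X$, and $\|G-F\|\le4$ by (6) and (8).

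Fix $\xi$ and $j$. Near $\xi$, only the indices $k$ with $\xi\in T_k$ contribute to the sum. There are two cases.

(i) Suppose that $\operatorname{dist}(u_j(\xi),Z)\le\frac14$. By (8), $B(\xi,2\rho_k)\subset W_j$ for each such $k$. By (7), $\partial_jv^k(\xi)$ is a nonnegative multiple of $e_j$. Also $\partial_j\chi_k(\xi)=0$, since $\xi\in N_j$. Hence column $j$ of $JG(\xi)$ is a nonnegative multiple of $e_j$.

(ii) Otherwise $u_j(\xi)$ is within $\frac14$ of some $c\in Z+\frac12$. By (8), $v_j=c$ on each ball $B(\xi,2\rho_k)$. So every contributing $v_j^k$ equals $c$ near $\xi$, and the same is true of $G_j$. Hence row $j$ of $JG(\xi)$ is zero.

It follows that $JG(\xi)$ is split. Finally, set

$$f^\varepsilon(x):=\frac\varepsilon6\,[G(x,\varepsilon)+\tanh x].$$

Its Jacobian is strictly split, and $f^\varepsilon-f=\frac\varepsilon6[G-F+2\tanh x]$ has norm at most $\varepsilon$. □

**Remark 2** For $n\ge2$, the error in (a) cannot in general be made to vanish at infinity. Consider the $\mathbf P_0$-function $f(x)=(|x_2|,0,\dots,0)$, and suppose that $g$ is a $\mathbf P_0$-function with $g-f\to0$ at infinity. Then $g_1$ is nondecreasing in $x_1$ and tends to $|x_2|$ as $x_1\to\pm\infty$. Hence $g_1=|x_2|$, and $g$ is not differentiable.

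We can now characterize the $\mathbf P_0$-functions.

**Theorem 2** *For a continuous $f:R^n\to R^n$, the following are equivalent.*

*(a) $f$ is a $\mathbf P_0$-function.*

*(b) $f$ is a uniform limit on $R^n$ of smooth maps whose Jacobians are everywhere strictly split.*

*(c) $f$ is a locally uniform limit of polynomial maps whose Jacobians are diagonally stable, and hence $\mathbf P$-matrices, at every point of $R^n$.*

*(d) $f$ is a locally uniform limit of $C^1$ maps whose Jacobians are everywhere $\mathbf P_0$-matrices.*

**Proof.** Theorem 1 gives (a)$\Rightarrow$(b). The implication (c)$\Rightarrow$(d) is immediate, and (d)$\Rightarrow$(a) follows from (F3). For (b)$\Rightarrow$(c), it suffices to approximate a smooth $g$ with split Jacobian on a given cube $Q=B(0,r)$.

Let $\tau$ be a bounded, smooth, nondecreasing function with bounded derivative and with $\tau(t)=t$ for $|t|\le r$. Put $b(x):=g(\tau(x))$. Then $b$ and $Jb$ are bounded, and $Jb$ is split. Fix a small $\delta>0$. The matrices

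$$sJb(x)+\delta I\qquad(0\le s\le1,\ x\in R^n)$$

lie in a compact set of strictly split, hence diagonally stable, matrices.

Take a smooth $\omega:R^n\to[0,1]$ that equals $1$ near $0$ and is supported in $\{|x|<1\}$. Set

$$\tilde g(x):=\omega(x/a)b(x)+\delta x.$$

Its Jacobian differs from one of the preceding matrices by $O(1/a)$, uniformly in $x$. Fix $a$ so large that $J\tilde g$ is diagonally stable everywhere and $\omega(x/a)=1$ on $Q$. Then $\tilde g=g+\delta I$ on $Q$, and $\tilde g(x)=\delta x$ for $|x|\ge a$.

By the Weierstrass theorem, there is a polynomial map $p$ as close as we wish to $\tilde g$ in $C^1$ on $\{|x|\le3a\}$. We may assume that $Jp$ is diagonally stable for $|x|\le a$ and has positive definite symmetric part for $a\le|x|\le3a$. Let

$$p_k(x):=p(x)+\Big(\frac{|x|}{2a}\Big)^{2k}x.$$

The added term is polynomial. Its Jacobian is symmetric, with all eigenvalues at least $(|x|/2a)^{2k}$.

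On $\{|x|\le a\}$ the added term tends to zero in $C^1$, so $Jp_k$ is diagonally stable there for large $k$. For $a\le|x|\le3a$, the symmetric part of $Jp_k$ is positive definite for every $k$. The same holds on $\{|x|\ge3a\}$ for large $k$, because $Jp$ has polynomial growth. Thus $Jp_k$ is diagonally stable everywhere for large $k$. By the choice of $\delta$, $p$ and $k$, the map $p_k$ can be made arbitrarily close to $g$ on $Q$. □

**Remark 3** Let $\mathcal C$ be any class of $\mathbf P_0$-matrices that contains the strictly split ones. Examples are the $\mathbf P$-matrices, the diagonally stable matrices, the $H$-matrices with positive diagonal, and the sufficient matrices. By Theorem 2, the smooth maps with Jacobian everywhere in $\mathcal C$ have the same locally uniform closure for all these classes, namely the continuous $\mathbf P_0$-functions.

Our first consequence is a smooth version of the regularization in [16]. Let $\gamma$ be the standard Gaussian measure on $R$, let $e=(1,\dots,1)$, and define

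$$\Phi_\varepsilon(x):=x-\int_R\Pi_K\big(x-f^\varepsilon(x)-\varepsilon x-\varepsilon se\big)\,d\gamma(s).$$

**Corollary 1** *Let $f$ be a continuous $\mathbf P_0$-function. Then $\Phi_\varepsilon(x)$ is smooth on $R^n\times(0,\infty)$, and each $\Phi_\varepsilon$ is a diffeomorphism of $R^n$ with strictly split Jacobian. Its zero $x(\varepsilon)$ is a smooth function of $\varepsilon$. If $\mathrm{SOL}(f,K)$ is nonempty and bounded, then $\operatorname{dist}(x(\varepsilon),\mathrm{SOL}(f,K))\to0$ as $\varepsilon\to0$.*

**Proof.** For each factor $K_i$ of $K$, the function $\int\Pi_{K_i}(t-\varepsilon s)\,d\gamma(s)$ is smooth in $(t,\varepsilon)$, and its derivative in $t$ lies in $[0,1]$. Hence $\Phi_\varepsilon(x)$ is smooth, and

$$J\Phi_\varepsilon=(I-D)+D(Jf^\varepsilon+\varepsilon I)$$

for a diagonal $D$ with entries in $[0,1]$. This matrix is strictly split. The proof of Theorem 2(a) in [16], applied to $f^\varepsilon$, shows that $\Phi_\varepsilon$ is a homeomorphism. The inverse and implicit function theorems give the remaining smoothness assertions.

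The zero set of $\widehat f(x):=x-\Pi_K(x-f(x))$ is $\mathrm{SOL}(f,K)$, and

$$\|\Phi_\varepsilon(x)-\widehat f(x)\|\le\varepsilon(2+\|x\|).$$

By Theorem 1 of [16], if continuous one-to-one maps of $R^n$ converge locally uniformly to a map with nonempty compact zero set, their zeros approach that set. This proves the last assertion. □

The second consequence gives a meaning to the principal minors of a $\mathbf P_0$-function that may be nowhere differentiable. Related measures are known for monotone maps [1] and, as Hessian measures, for gradients of convex functions [20].

**Corollary 2** *For a continuous $\mathbf P_0$-function $f$, there are unique nonnegative Radon measures $\nu_S[f]$, $S\subset\{1,\dots,n\}$, such that*

$$\operatorname{vol}\big((f+D)(E)\big)=\sum_S\nu_S[f](E)\prod_{i\notin S}d_i\tag{9}$$

*for all Borel sets $E$ and all $D=\mathrm{diag}(d_i)$ with $d_i>0$. If $f$ is $C^1$, then $\nu_S[f]$ has density $\det(Jf)_{SS}$. If continuous $\mathbf P_0$-functions $f_k$ converge to $f$ locally uniformly, then $\int\psi\,d\nu_S[f_k]\to\int\psi\,d\nu_S[f]$ for every continuous $\psi$ with compact support.*

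**Proof.** By (F1), $f+D=D(D^{-1}f+I)$ is a homeomorphism. The left side of (9) is therefore a Radon measure, and the integral of $\psi$ against it is

$$\Lambda_D(f,\psi):=\int\psi\big((f+D)^{-1}(y)\big)\,dy.$$

If $f_k\to f$ locally uniformly, the integrands converge pointwise by (F2). They are uniformly bounded and are supported in a common bounded set. Hence $\Lambda_D(f_k,\psi)\to\Lambda_D(f,\psi)$.

For $f$ of class $C^1$, a change of variables gives

$$\Lambda_D(f,\psi)=\int\psi\det(Jf+D)\,dx=\sum_S\Big(\prod_{i\notin S}d_i\Big)\int\psi\det(Jf)_{SS}\,dx.$$

This polynomial is affine in each $d_i$, so its coefficients are fixed linear combinations of its values on $\{1,2\}^n$. For general $f$, define linear functionals $\nu_S[f]$ by the same combinations of the $\Lambda_D(f,\cdot)$. They depend continuously on $f$ in the stated sense. For smooth $f$ they are positive and satisfy the integrated form of (9). By Theorem 1, both properties pass to every continuous $\mathbf P_0$-function. The Riesz representation theorem gives the measures, and comparison of coefficients gives uniqueness. □

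## 4 The Lipschitz case

Theorem 1 gives no bound on derivatives, and split Jacobians cannot converge to a Jacobian that is not split. For Lipschitz uniform $\mathbf P$-functions we obtain both bounds and convergence, at the price of the triangular structure. We do so by using the staircases only near the points where the function is far from affine.

**Theorem 3** *Let $f:R^n\to R^n$ be $L$-Lipschitz and a uniform $\mathbf P$-function with modulus $m$. There are smooth maps $\tilde f^h$, $h>0$, and constants $C_k=C_k(n,L,m)$ with the following properties.*

*(a) $\|\tilde f^h-f\|\le C_0h$ on $R^n$, and the partial derivatives of $\tilde f^h$ of order $k\ge1$ are bounded by $C_kh^{1-k}$.*

*(b) $J\tilde f^h(x)-\frac m2I$ is a $\mathbf P$-matrix for every $x$. Each $\tilde f^h$ is a uniform $\mathbf P$-function with a modulus depending only on $n,L,m$.*

*(c) $J\tilde f^h(x)\to Jf(x)$ as $h\to0$, at every point $x$ where $f$ is differentiable.*

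**Proof.** Put $\mu:=m/4$, $\ell:=2L$ and $\lambda:=\mu/(2\ell^2)$. Let $\mathcal G$ be the class of $\ell$-Lipschitz uniform $\mathbf P$-functions with modulus $\mu$. Since $m\le L$, we have $f-3\mu I\in\mathcal G$. Below, $C$ denotes constants depending only on $n,L,m$.

*Step 1: a deformation of $g\in\mathcal G$.* For $0\le s\le1$, let

$$\alpha_s(t):=(1-s)t+s\alpha(t),\qquad\beta_s(t):=(1-s)t+s\beta(t).$$

Given $x$, consider the system

$$\alpha_s(u)=g(z),\qquad z=x-\lambda[u-\alpha_s(u)].\tag{10}$$

It says that $u$ is a fixed point of the bounded continuous map

$$u\mapsto u-\alpha_s(u)+g\big(x-\lambda[u-\alpha_s(u)]\big).$$

So a solution exists, and it satisfies $\|z-x\|\le\lambda$.

Let $(\bar u,\bar z)$ be a solution for other data $(\bar g,\bar x,\bar s)$. Write $\Delta u=u-\bar u$, and similarly for $z$ and $x$. Put

$$d:=\|\Delta x\|+|s-\bar s|+\|g(\bar z)-\bar g(\bar z)\|,\qquad a:=\alpha_s(u)-\alpha_s(\bar u).$$

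By (3) and (10),

$$a_i\Delta u_i\ge0,\qquad\|a-[g(z)-g(\bar z)]\|\le d,\qquad\Delta z=-\lambda\Delta u+\lambda a+r,\tag{11}$$

where $r:=\Delta x+\lambda[\alpha_s(\bar u)-\alpha_{\bar s}(\bar u)]$ has norm at most $(1+\lambda)d$. In particular, $\|a\|\le\ell\|\Delta z\|+d$. At an index $i$ supplied by the uniform $\mathbf P$-property of $g$,

$$\begin{aligned}\mu\|\Delta z\|^2&\le\Delta z_ia_i+d\|\Delta z\|\\&\le\lambda a_i^2+r_ia_i+d\|\Delta z\|\\&\le\tfrac\mu2\|\Delta z\|^2+Cd\|\Delta z\|+Cd^2.\end{aligned}$$

Hence $\|\Delta z\|\le Cd$, and then $\|\Delta u\|\le Cd$ by (11). In particular, the solution of (10) is unique and Lipschitz in $x$.

Define $H_s[g](x):=\beta_s(u)$. We have $H_0[g]=g$ and $\|H_s[g]-g\|\le C$. Moreover,

$$\|H_s[g](x)-H_{\bar s}[\bar g](\bar x)\|\le C\Big(\|x-\bar x\|+|s-\bar s|+\sup_{B(\bar x,\lambda)}\|g-\bar g\|\Big).\tag{12}$$

*Step 2: three properties of $H_s$.* Fix a smooth probability density $\varphi$ supported in $B(0,1)$, and put $\varphi_\rho(x):=\rho^{-n}\varphi(x/\rho)$.

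(i) *$H_s[g]$ is a $\mathbf P_0$-function.* Take $\bar g=g$, $\bar s=s$ and $\bar x\ne x$. Then $a=g(z)-g(\bar z)$ and $\Delta x=\Delta z+\lambda(\Delta u-a)$. If $\Delta z=0$, then $\Delta x=\lambda\Delta u$. Otherwise, for some $i$,

$$\Delta x_ia_i\ge(\mu-\lambda\ell^2)\|\Delta z\|^2>0,$$

and $\Delta u_i$ has the sign of $a_i$. In both cases $\Delta x_i\Delta u_i>0$ for some $i$. The assertion follows because $\beta_s$ is nondecreasing.

(ii) *If $A\in\mathcal G$ is affine, then $H_s[A]$ is smooth, with first and second derivatives bounded by $C$.* Let $M=JA$, so that $\|M\|\le\ell$ and $\|M^{-1}\|\le1/\mu$. System (10) reads

$$\Gamma(u):=\alpha_s(u)+\lambda M[u-\alpha_s(u)]=A(x).$$

By Step 1, $\Gamma$ is a bijection with $C$-Lipschitz inverse. It is smooth, with first and second derivatives bounded by $C$. The inverse function theorem now gives the assertion for $H_s[A]=\beta_s\circ\Gamma^{-1}\circ A$.

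(iii) *There is $\rho_0=\rho_0(n,L,m)\in(0,1)$ such that $J(H_1[g]*\varphi_\rho)$ is everywhere split for $\rho\le\rho_0$.* For $s=1$, uniqueness in (10) gives $u(x+te_j)=u(x)+(t/\lambda)e_j$ for small $|t|$ whenever $\operatorname{dist}(u_j(x),Z)<\frac13$. Thus (7) holds for $v=H_1[g]$. Since $u$ is $C$-Lipschitz, we can choose $\rho_0$ so that $\|u-u(x)\|<\frac1{12}$ on $B(x,2\rho_0)$ for all $x$. The two cases in Step 3 of Theorem 1 then apply, with no partition of unity.

*Step 3: smoothing at unit scale.* Let $\rho\le\rho_0$. Until $\rho$ is fixed, the constants $C$ do not depend on it. For every continuous $w$,

$$\|J(w*\varphi_\rho)(x)\|\le\frac C\rho\sup_{B(x,\rho)}\|w\|.\tag{13}$$

Call $x$ *regular* if some affine $A\in\mathcal G$ satisfies $\|g-A\|\le\rho^2$ on $B(x,1+\lambda)$. Let $E$ be the set of the other points. Define

$$\theta(x):=\max\{0,1-\rho\operatorname{dist}(x,E)\},\qquad H(x):=H_{\theta(x)}[g](x),\qquad\mathcal S[g]:=H*\varphi_\rho,$$

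with $\theta=0$ if $E$ is empty. By (12), $H$ is $C$-Lipschitz. Also $\|\mathcal S[g]-g\|\le C$.

Fix $x$ and let $s=\theta(x)$. On $B(x,\rho)$ we have $|\theta-s|\le\rho^2$. Hence (12) and (13) give

$$\|J\mathcal S[g](x)-J(H_s[g]*\varphi_\rho)(x)\|\le C\rho.$$

If $x\in E$, then $s=1$ and the second matrix is split by (iii). If $x$ is regular, with affine map $A$, then (12) gives $\|H_s[g]-H_s[A]\|\le C\rho^2$ on $B(x,\rho)$. By (13) and (ii), the second matrix is then within $C\rho$ of $JH_s[A](x)$, which is a $\mathbf P_0$-matrix by (i) and (F3).

In both cases, $J\mathcal S[g](x)$ is within $C\rho$ of a $\mathbf P_0$-matrix of norm at most $C$. The set

$$\{M+\mu I:\ M\text{ a }\mathbf P_0\text{-matrix},\ \|M\|\le C\}$$

is a compact subset of the open set of $\mathbf P$-matrices. We can therefore fix $\rho=\rho(n,L,m)$ so that

$$J\mathcal S[g](x)+\mu I\ \text{ is a }\mathbf P\text{-matrix for all }g\in\mathcal G,\ x\in R^n.\tag{14}$$

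With this choice, the derivatives of $\mathcal S[g]$ of each order $k\ge1$ are bounded in terms of $k,n,L,m$.

*Step 4: rescaling.* Take $g=f-3\mu I$ and $g_h(y):=g(hy)/h$. Then $g_h\in\mathcal G$. Put

$$\tilde f^h(x):=h\,\mathcal S[g_h](x/h)+3\mu x.$$

The bounds of Step 3 give (a), and (14) gives the first part of (b). The second part follows from (F3) and Lemma 1, applied to $\tilde f^h-\frac m2I$.

Suppose that $g$ is differentiable at $x$, and put $y_h:=x/h$. The affine map

$$A_h(y):=g(x)/h+Jg(x)(y-y_h)$$

belongs to $\mathcal G$, and $\sup\|g_h-A_h\|$ over $B(y_h,\rho^{-1}+3+\lambda)$ tends to zero with $h$. For small $h$, every point of $B(y_h,\rho^{-1}+2)$ is therefore regular for $g_h$. So $\theta=0$ on $B(y_h,2)$, and $\mathcal S[g_h]=g_h*\varphi_\rho$ near $y_h$. Applying (13) to $g_h-A_h$ gives $J\mathcal S[g_h](y_h)\to Jg(x)$. This proves (c). □

**Corollary 3** *Let $f:R^n\to R^n$ be a locally Lipschitz $\mathbf P_0$-function. There is a sequence of smooth maps satisfying the Gale–Nikaido condition that converges to $f$ locally uniformly and in $W^{1,p}_{\rm loc}$ for every $1\le p<\infty$.*

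**Proof.** Let $Q_k=[-k,k]^n$. By Lemma 1, $g_k:=f\circ\Pi_{Q_k}+I/k$ is a Lipschitz uniform $\mathbf P$-function. By Theorem 3, Rademacher's theorem and dominated convergence, there is a smooth map satisfying the Gale–Nikaido condition that is within $1/k$ of $g_k$, both uniformly and in $W^{1,k}(Q_k)$. Since $g_k=f+I/k$ on $Q_k$, these maps converge as stated. □

## 5 Appendix

**Lemma 1** *Let $g$ be an $L$-Lipschitz $\mathbf P_0$-function on $R^n$, with $L>0$. Let $\delta>0$ and $\kappa:=\min\{\frac12,\frac\delta{2L}\}$. Then $g+\delta I$ is a uniform $\mathbf P$-function with modulus $\frac\delta2\kappa^{2n-2}$.*

**Proof.** Let $w=x-y\ne0$ and $r=\|w\|$. Consider the $n$ disjoint open intervals $(\kappa^{k+1}r,\kappa^kr)$, $0\le k<n$. One of the numbers $|w_i|$ equals $r$, so some interval contains none of them. Let $a\ge\kappa^{n-1}r$ be its right endpoint.

Put $x_i'=x_i$ if $|w_i|\ge a$, and $x_i'=y_i$ otherwise. Then $x'\ne y$ and $\|x-x'\|\le\kappa a$. By (1), there is an $i$ with $|w_i|\ge a$ and $w_i[g_i(x')-g_i(y)]\ge0$. For this index,

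$$w_i[g_i(x)-g_i(y)+\delta w_i]\ge\delta w_i^2-L\kappa a|w_i|\ge\frac\delta2w_i^2\ge\frac\delta2\kappa^{2n-2}r^2.\qquad\square$$

**Concluding remarks** The continuous $\mathbf P_0$-functions studied by Ravindran and Gowda form exactly the closure of the differentiable class, and even of its polynomial or pointwise triangular members. Our results concern existence and structure. Evaluating the approximations involves solving (4) or (10), and we make no claim about computational efficiency. We leave open whether a Lipschitz $\mathbf P_0$-function that is not a uniform $\mathbf P$-function always has smooth $\mathbf P_0$ approximations with a common Lipschitz constant.
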